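\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Cp}{\mathbb{C}_+}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}\par}

\begin{document}
\title{On vector-valued functional equations with noncommuting recursive terms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the equation $Z(s)=\sum_iH_i(s)Z(\alpha_i(s))+V(s)$ for a vector of Laplace--Stieltjes transforms, where the $\alpha_i$ are analytic contractions of the right half-plane. The contractions need not commute or share a fixed point, and the matrices $H_i$ may be arbitrarily large. Suppose that the data are analytic near the origin and near the attractor of the contractions, and that the points $\alpha_i(0)$ are real. We prove that a transform solution is given by an explicit series formula with finitely many constants if and only if its moment index avoids a finite set, which is computed from the data at $s=0$. Each point of this set is attained for a suitable equation. Under a spectral condition at the origin, the formula extends to heavy-tailed data, provided that the attractor meets the imaginary axis only at $0$. We apply the result to a modulated shot-noise queue with balking.
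\end{abstract}

\section{Introduction}
This paper is concerned with systems of functional equations of the type
\begin{equation}
Z(s)=\sum_{i=1}^{M}H_i(s)Z(\alpha_i(s))+V(s),\qquad Re(s)\ge0,\label{main}
\end{equation}
in which the $N\times N$ matrices $H_i$, the vector $V$ and the contractions $\alpha_i$ are given. The unknown is a vector of Laplace--Stieltjes transforms (LSTs) $z_j(s)=\E(e^{-sW}1_{\{Y=j\}})$, with $W\ge0$ and $Y\in\{1,\ldots,N\}$. One may think of $W$ as a stationary workload and of $Y$ as the state of a random environment. We write \eqref{main} as $Z=LZ+V$, where $Lf=\sum_iH_i\cdot(f\circ\alpha_i)$.

Dimitriou and Adan \cite[Theorem 1]{DA} treat the case $M=N$, $H_i=He_ie_i^T$, where $e_i$ is the $i$th unit vector and $H$, $V$ are analytic. Their contractions commute, and hence have a common fixed point $a$. With $\kappa$ the contraction constant, they assume
\begin{equation}
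V(a)=0,\qquad \E(W)<\infty,\qquad \|H(a)\|_1\,\kappa<1,\label{old}
\end{equation}
and they obtain
\begin{equation}
Z=\sum_{n=0}^{\infty}L^nV+\lim_{n\to\infty}L^n[Z(a)],\label{oldsol}
\end{equation}
where $[Z(a)]$ is the constant function. In their concluding section they ask what can be achieved without commutativity, for scalar as well as vector equations. The question arises in simple models. For instance, workload-dependent balking brings in the two maps $s\mapsto as$ and $s\mapsto as+b$ together.

There are two obstacles. First, the iterated arguments now accumulate on a compact set $K$, often a Cantor set, and plain iteration may diverge. Second, $K$ usually contains the boundary point $s=0$, where an LST is a priori only continuous.

\subsection{Related work}
Scalar equations with one recursive term were solved in \cite{BMR} for reflected autoregressive processes, and the scalar theory for several commuting contractions is due to Adan, Boxma and Resing \cite{ABR}. Vector equations with one contraction appear in \cite{D1,D2}, and with several commuting contractions in \cite{DA}. Particular scalar equations with noncommuting maps were solved in \cite{FFH,BBC}.

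The operator $L$ is a transfer operator. Suppose that the maps send a complex domain compactly into itself and that the weights are analytic there. Ruelle \cite{R76}, using Grothendieck's theory \cite{G}, expressed the Fredholm determinant of such an operator through the fixed points of the composed maps; see also \cite{BJ}, and \cite{CJ} for an application to stationary measures. The determinant below is Ruelle's, and Step 3 in the proof of Theorem \ref{th1} follows this known theory. That theory concerns solutions which are already known to be analytic around $K$, and an LST solution need not be. For finitely smooth data, \cite{R90} gives the determinant in a disc whose radius depends on the size of the weights over the whole system.

We use three further ideas from elsewhere. The link between tail indices and characteristic roots is classical for stochastic recursions \cite{Go}, and continuation of Mellin transforms has been used for smoothing equations in \cite{ADM}. Spectral radii of exponential matrix polynomials govern the stability of difference equations \cite[Chapter 9]{HV}. Sector-like domains and regularized determinants were used in \cite{Ru} at a neutral fixed point.

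\subsection{Our contribution}
Our theorems concern contractions that are analytic in the open half-plane.

Theorem \ref{th1} treats data that are analytic near $K\cup\{0\}$. It needs neither commutativity, nor a common fixed point, nor any of the conditions \eqref{old}. Under a condition (O), which holds whenever the points $\alpha_i(0)$ are real, it gives a dichotomy for LST solutions. Either the moment index of $W$ lies in an explicit finite set $\Theta$, or $Z$ is given by the formula \eqref{sol}. If $\Theta$ is empty, no moment assumption is needed. Without (O), the formula holds when $W$ has a moment of sufficiently high order.

Theorem \ref{th2} shows that no point can be removed from $\Theta$. For contractions that fix $0$, Corollary \ref{cor} determines the exact conditions on $H_i(0)$ and $\alpha_i'(0)$ under which \eqref{oldsol} itself is guaranteed, provided that $\sum_iH_i(0)$ fixes a positive vector.

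Theorem \ref{th3} allows data that are not analytic at $0$, such as transforms of heavy-tailed service times, when $K$ meets the imaginary axis only at $0$. It requires a finite expansion and a spectral condition, both at this single point.

\subsection{Organization of the paper}
Section \ref{theory} contains the main theorem, its sharpness and the extension to heavy-tailed data. Section \ref{appl} gives two examples, and Section \ref{conc} lists open questions. The extension is proved in Appendix \ref{app}.

\section{The recursion: general theory}\label{theory}
Let $\HH=\{s:Re(s)>0\}$ and let $\Cp$ be its closure. Throughout, the \emph{data} $H_i$, $V$, $\alpha_i$ are continuous on $\Cp$ and analytic in $\HH$. The maps $\alpha_i:\Cp\to\Cp$ are nonconstant, so that $\alpha_i(\HH)\subset\HH$, and
\[
|\alpha_i(s)-\alpha_i(u)|\le\kappa|s-u|,\qquad s,u\in\Cp,
\]
with $\kappa<1$. An \emph{LST solution} is a solution of \eqref{main} with components $\E(e^{-sW}1_{\{Y=j\}})$. Its \emph{moment index} is $\theta_W=\sup\{q\ge0:\E(W^q)<\infty\}$. We write $\rho$ for the spectral radius, $|B|$ for the entrywise modulus of a matrix, and $C$ for a constant that may change from line to line.

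For a word $w=(i_1,\ldots,i_n)$ of length $|w|=n$, put
\[
\alpha_w=\alpha_{i_n}\circ\cdots\circ\alpha_{i_1},\qquad
F_w(s)=H_{i_1}(s)H_{i_2}(\alpha_{i_1}(s))\cdots H_{i_n}(\alpha_{(i_1,\ldots,i_{n-1})}(s)).
\]
Then $L^n=\sum_{|w|=n}L_w$, where $L_wf=F_w\cdot(f\circ\alpha_w)$. The \emph{attractor} $K$ is the unique nonempty compact subset of $\Cp$ with $K=\bigcup_i\alpha_i(K)$; see \cite{Hu}. It contains the fixed point $s_w$ of each $\alpha_w$, $|w|\ge1$, and $\dist(\alpha_w(s),K)\le\kappa^{|w|}\dist(s,K)$ on $\Cp$. We use the following conditions.
\begin{itemize}
\item[(A)] The data extend analytically to a neighborhood of $K\cup\{0\}$.
\item[(O)] $H_i(0)=0$ for every $i$ such that $\alpha_i(0)\in\ii\mathbb R\setminus\{0\}$.
\end{itemize}

We first define the exceptional set. Let $J_0=\{i:\alpha_i(0)=0\}$. Under (A), for some $\delta>0$,
\begin{equation}
\alpha_i(s)=a_is+O(|s|^{1+\delta})\quad\text{as }s\to0\text{ in }\HH,\qquad i\in J_0.\label{lin}
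\end{equation}
Whenever \eqref{lin} holds we have $a_i\in(0,\kappa]$. Indeed, $Re(a_is)\ge0$ on $\HH$ forces $a_i\ge0$, and Harnack's inequality gives $Re(\alpha_i(x))\ge x\,Re(\alpha_i(1))$ for $0<x<1$. Put $A_i=H_i(0)$ and
\[
A(\theta)=\sum_{i\in J_0}a_i^{\theta}A_i,\qquad
\Theta=\{\theta>0:\ A(\theta)v=v\text{ for some nonzero }v\in[0,\infty)^N\}.
\]
The entire function $\det(I-A(\theta))$ tends to $1$ as $Re(\theta)\to\infty$, so $\Theta$ is finite.

Next we define the series. Let $d_0=1$ and, for $n\ge1$,
\[
t_n=\sum_{|w|=n}\frac{\tr F_w(s_w)}{1-\alpha_w'(s_w)},\qquad d_n=-\frac1n\sum_{k=1}^nt_kd_{n-k}.
\]
Put
\[
G_nf(s)=\sum_{|w|\le n}d_{n-|w|}F_w(s)f(\alpha_w(s)),\qquad
\Delta(z)=\sum_{n\ge0}d_nz^n,\qquad G(z)f=\sum_{n\ge0}z^nG_nf,
\]
where the empty word has $F_w=I$ and $\alpha_w(s)=s$. As formal power series,
\[
\Delta(z)=\exp\Big(-\sum_{n\ge1}\frac{t_nz^n}{n}\Big),\qquad G(z)=\Delta(z)\sum_{n\ge0}z^nL^n.
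\]
We shall prove that these series converge beyond $|z|=1$. Let $m\ge0$ be the order of the zero of $\Delta$ at $z=1$. Call $f$ \emph{regular} if $G(z)f(s)$ vanishes to order at least $m$ at $z=1$ for all $s\in\HH$. In the space of vector polynomials, fix a complement $\mathcal Q$ of the subspace of regular ones. It does not depend on $V$.

A vector polynomial $Q$ is \emph{admissible} if $V_Q:=V+LQ-Q$ is regular. For such $Q$ we put
\begin{equation}
Z_Q(s)=Q(s)+\frac{\sum_{n\ge m}\binom nm\,G_nV_Q(s)}{\sum_{n\ge m}\binom nm\,d_n}.\label{sol}
\end{equation}
The polynomial $Q$ takes the place of the constant $Z(a)$ in \eqref{oldsol}. If $m=0$, then $\mathcal Q=\{0\}$ and \eqref{sol} becomes $\sum_nG_nV/\sum_nd_n$, with no unknown constants.

\begin{theorem}\label{th1}
Assume (A).
\begin{itemize}
\item[(a)] The series $\Delta(z)$, $G(z)V$ and $G(z)Q$, $G(z)V_Q$ for polynomials $Q$ converge absolutely for all $z\in\mathbb C$, locally uniformly in $s\in\Cp$. Moreover, $\dim\mathcal Q\le m$, admissibility is a system of $m$ scalar linear equations for $Q$, and $Z_Q$ solves \eqref{main} for every admissible $Q$.
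\item[(b)] Assume also (O), and let $Z$ be an LST solution. Then exactly one of the following holds:
\begin{itemize}
\item[(i)] $\theta_W=\infty$, and $Z=Z_Q$ for an admissible $Q\in\mathcal Q$;
\item[(ii)] $\theta_W\in\Theta$, $\E(W^{\theta_W})=\infty$, and $Z$ is not of the form \eqref{sol}.
\end{itemize}
In particular, (i) holds if $\E(W^p)<\infty$ for some $p\ge0$ with $\Theta\cap(p,\infty)=\emptyset$.
\item[(c)] Let $\bar H=\sum_i\max_{s\in K}|H_i(s)|$, with entrywise maxima. Whether or not (O) holds, an LST solution equals $Z_Q$ for an admissible $Q\in\mathcal Q$ if $\E(W^p)<\infty$ for some $p>0$ with $\kappa^p\rho(\bar H)<1$.
\end{itemize}
\end{theorem}

In the setting of \cite{DA} we have $K=\{a\}$ and $\rho(\bar H)\le\|H(a)\|_1$. Hence \eqref{old} implies the moment condition in (c) with $p=1$.

\medskip
\begin{proof}
We first show that the moments of $W$ can cease to exist only at a point of $\Theta$. We then show that sufficiently many moments force $Z$ to be analytic around $K$. There the Fredholm theory of $L$ is available, and it leads to \eqref{sol}.

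\step{Step 1: The moment index.}
Say that a function is \emph{of class $p$} if it equals a polynomial plus $O(|s|^p)$ as $s\to0$ in $\HH$. This class is closed under sums and products. If $f$ is of class $p$ and $\varphi$ is analytic at $f(0)$, then $\varphi\circ f$ is of class $p$.

For later use, we assume in this step only (O), \eqref{lin}, and that the data are of class $p>0$. We prove that every LST solution satisfies
\begin{equation}
\theta_W<p\quad\Longrightarrow\quad\theta_W\in\Theta\ \text{ and }\ \E(W^{\theta_W})=\infty.\label{index}
\end{equation}

We may take $\delta\le\min(1,p)$, so that $H_i(s)=H_i(0)+O(|s|^\delta)$. Choose $q\ge0$ with $\E(W^q)<\infty$ and $q':=\min(p,q+\delta)>\theta_W$. We claim that
\[
\Phi(s):=Z(s)-\sum_{i\in J_0}A_iZ(a_is)
\]
is a polynomial plus $O(|s|^{q'})$ as $s\to0$ in the sector $|\arg s|\le\pi/4$.

To see this, replace $Z(s)$ by the right-hand side of \eqref{main}. The term $V$ and the terms with $\alpha_i(0)\in\HH$ are of class $p$. Now let $\xi=\alpha_i(0)\in\ii\mathbb R$. The inequality
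\begin{equation}
\Big|e^{-u}-\sum_{0\le k<q}\frac{(-u)^k}{k!}\Big|\le C|u|^q,\qquad u\in\Cp,\label{taylor}
\end{equation}
gives $Z(\xi+u)=P_\xi(u)+R_\xi(u)$ on $\Cp$, where $P_\xi$ is a polynomial and $R_\xi(u)=O(|u|^q)$. The contributions of $P_\xi$ are of class $p$. If $\xi\ne0$, then (O) gives $H_i(s)R_\xi(\alpha_i(s)-\xi)=O(|s|^{q+\delta})$. If $\xi=0$, Cauchy's estimate gives $R_0'(u)=O(|u|^{q-1})$ for $|\arg u|\le\pi/3$. Together with \eqref{lin}, this yields
\[
H_i(s)R_0(\alpha_i(s))-A_iR_0(a_is)=O(|s|^{q+\delta}),\qquad|\arg s|\le\pi/4,
\]
and the claim follows.

Fix an integer $k>q'$. By the claim and Cauchy's estimate, $\Phi^{(k)}(s)=O(s^{q'-k})$ as $s\downarrow0$. The vector $g(s)=(-1)^kZ^{(k)}(s)$ is nonnegative for $s>0$. Let
\[
\mathcal M(\theta)=\int_0^1s^{k-\theta-1}g(s)\,ds.
\]
For real $\theta\in[0,k)$, its $j$th component is
\[
\E\Big(W^\theta1_{\{Y=j\}}\int_0^Wu^{k-\theta-1}e^{-u}du\Big).
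\]
Thus $\mathcal M(\theta)$ is finite exactly when $\E(W^\theta)$ is finite, and the abscissa of convergence of $\mathcal M$ is $\theta_W$. Integrating the identity $g(s)-\sum_{i\in J_0}a_i^kA_ig(a_is)=(-1)^k\Phi^{(k)}(s)$ gives, for $Re(\theta)<\theta_W$,
\begin{equation}
(I-A(\theta))\mathcal M(\theta)=(-1)^k\int_0^1s^{k-\theta-1}\Phi^{(k)}(s)\,ds-\sum_{i\in J_0}a_i^\theta A_i\int_{a_i}^1s^{k-\theta-1}g(s)\,ds.\label{mellin}
\end{equation}
The right-hand side is analytic for $Re(\theta)<q'$. Hence $\mathcal M$ continues meromorphically to a neighborhood of $\theta_W$.

Landau's theorem \cite[Chapter II, Theorem 5b]{W} states that the Laplace transform of a nonnegative function is singular at its abscissa of convergence, if that abscissa is finite. After the substitution $s=e^{-t}$, it shows that $\mathcal M$ has a pole at $\theta_W$, say of order $\ell\ge1$. The vector
\[
v=\lim_{\theta\uparrow\theta_W}(\theta_W-\theta)^\ell\mathcal M(\theta)
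\]
is nonzero and nonnegative, and \eqref{mellin} gives $A(\theta_W)v=v$. By monotone convergence, the integral defining $\mathcal M(\theta_W)$ diverges. Hence $\E(W^{\theta_W})=\infty$, which also shows that $\theta_W>0$. This proves \eqref{index}.

\step{Step 2: Continuation of $Z$ around the attractor.}
Assume that $\E(W^p)<\infty$ and $\kappa^p\rho(\bar H)<1$. Choose $h>\rho(\bar H)$, $\kappa_1\in(\kappa,1)$ and $\beta\in(0,1)$ with $h\kappa_1^{\beta p}<1$. Let $U_\epsilon=\{s\in\mathbb C:\dist(s,K)<\epsilon\}$. For small $\epsilon\in(0,1)$, the data are analytic and bounded on $U_\epsilon$, we have $|\alpha_i'|\le\kappa_1$ there, and $\rho(\sum_i\sup_{U_\epsilon}|H_i|)<h$. Consequently,
\begin{equation}
\alpha_i(U_{\epsilon'})\subset U_{\kappa_1\epsilon'}\quad(\epsilon'\le\epsilon),\qquad\quad\sum_{|w|=n}\|F_w(s)\|\le Ch^n\quad(s\in U_\epsilon).\label{bounds}
\end{equation}

Let $\epsilon_n=\kappa_1^n\epsilon$, and let $Z_n$ have components $\E(e^{-sW}1_{\{Y=j,\,W\le1/\epsilon_n\}})$. Each $Z_n$ is entire, its components are bounded by $e$ for $Re(s)\ge-\epsilon_n$, and $\|Z-Z_n\|\le C\epsilon_n^p$ on $\Cp$ by Markov's inequality. Put
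\[
f_n=LZ_{n+1}+V-Z_n.
\]
This function is analytic on $U_{\epsilon_n}$ and bounded there uniformly in $n$. On $U_{\epsilon_n}\cap\Cp$ it equals $L(Z_{n+1}-Z)+Z-Z_n$, so its norm there is at most $C\epsilon_n^p$.

Take $\xi\in K$ and consider the disc $|s-\xi|<\epsilon_n$. Its right half, including the vertical diameter, lies in $\Cp$. In the left half we apply the two-constants theorem \cite[Section 4.3]{Ra} to each component. It gives $\|f_n(s)\|\le C\epsilon_n^{p\omega(s)}$, where $\omega(s)$ is the harmonic measure of the diameter seen from $s$. Harmonic measure is invariant under translation and scaling, and $\omega(s)\to1$ as $s\to\xi$. Hence there is $\eta\in(0,1)$, depending only on $\beta$, such that
\[
\|f_n\|\le C\epsilon_n^{\beta p}\quad\text{on }U_{\eta\epsilon_n}.
\]
By \eqref{bounds}, $\|L^nf_n\|\le C(h\kappa_1^{\beta p})^n$ on the fixed set $U_{\eta\epsilon}$. Therefore
\[
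Z_0+\sum_{n<k}L^nf_n=L^kZ_k+\sum_{n<k}L^nV
\]
converges uniformly on $U_{\eta\epsilon}$ as $k\to\infty$. On $U_{\eta\epsilon}\cap\Cp$ the right-hand side equals $Z+L^k(Z_k-Z)$, which tends to $Z$ because $h\kappa_1^p<1$. Thus $Z$ extends analytically to $U_{\eta\epsilon}$.

\step{Step 3: The determinant.}
We use the following facts from \cite{G}; see also \cite[Lemma 2.9 and Section 4]{BJ}. An operator between Banach spaces is \emph{strongly nuclear} if, for every $q>0$, it is a sum of rank one operators whose norms are $q$-summable. These operators form an ideal. The restriction of bounded analytic functions from an open set to a relatively compact open subset is strongly nuclear. On the strongly nuclear operators $T$ of a Banach space there is a linear trace, equal to the sum of the eigenvalues counted with algebraic multiplicity, and $\tr(B_1TB_2)$ is continuous in the bounded operators $B_1,B_2$. Finally, $\exp(-\sum_nz^n\tr(T^n)/n)$ extends to an entire function whose zeros are the reciprocals of the nonzero eigenvalues, with the same multiplicities.

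Let $\Omega=U_\epsilon$ with $\epsilon$ small, and let $X=H^\infty(\Omega)^N$ be the space of bounded analytic vector functions on $\Omega$. By \eqref{bounds}, each $L_w$ with $|w|\ge1$ factors through the restriction to $U_{\kappa_1\epsilon}$, so it is strongly nuclear. We show that
\begin{equation}
\tr L_w=\frac{\tr F_w(s_w)}{1-\alpha_w'(s_w)}.\label{trace}
\end{equation}

Let $B\subset\Omega$ be a small disc centered at $s_w$. For some $k$, the $k$th iterate of $\alpha_w$ maps $\Omega$ into a compact subset of $B$. The restriction $X\to H^\infty(B)^N$ and the map $L_w^k:H^\infty(B)^N\to X$ both commute with $L_w$, and their product in either order is $L_w^k$. Hence $L_w$ has the same nonzero eigenvalues and multiplicities on the two spaces.

In $H^\infty(B)^N$, the functions vanishing to order $\ell$ at $s_w$ form an invariant subspace. By the Schwarz lemma, $L_w$ has norm $O(\kappa_1^\ell)$ on it. On the quotient, $L_w$ is block triangular with diagonal blocks $\alpha_w'(s_w)^jF_w(s_w)$, $0\le j<\ell$. Letting $\ell\to\infty$ and summing the eigenvalues gives \eqref{trace}.

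It follows that $t_n=\tr L^n$. Thus $\Delta$ is entire, and the Riesz projection $\Pi$ of $L$ at the point $1$ has rank $m$. The order of a pole of the resolvent is at most the algebraic multiplicity of the eigenvalue. So $G(z)=\Delta(z)(I-zL)^{-1}$ is an entire family of operators on $X$.

\step{Step 4: The solution formula.}
Let $f$ be one of $V$, $Q$, $V_Q$. Given a compact set $\Gamma\subset\Cp$, choose $n_0$ with $\alpha_w(\Gamma)\subset\Omega$ for $|w|=n_0$. For $s\in\Gamma$ we have the identity of power series
\[
G(z)f(s)=\Delta(z)\sum_{n<n_0}z^nL^nf(s)+z^{n_0}\sum_{|w|=n_0}F_w(s)\,(G(z)f)(\alpha_w(s)).
\]
This gives the convergence asserted in (a). The sums are analytic in $\HH$, and every component of $\Omega$ meets $\HH$. So an identity between these functions holds on $\Omega$ if and only if it holds on $\HH$, and we may argue in $X$.

The function $f$ is regular exactly when $(I-zL)^{-1}f$ has no pole at $z=1$, that is, when $\Pi f=0$. Hence $\Pi$ is injective on $\mathcal Q$, and $\dim\mathcal Q\le m$. Admissibility means $(I-L)\Pi Q=\Pi V$, which is a system of $m$ scalar equations.

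The operator $I-L$ is invertible on $\ker\Pi$. For admissible $Q$, l'H\^opital's rule gives
\[
Z_Q-Q=\lim_{z\to1}(I-zL)^{-1}V_Q.
\]
This is the unique $f\in\ker\Pi$ with $(I-L)f=V_Q$. Thus $Z_Q$ solves \eqref{main}, and (a) is proved.

Conversely, let $Z\in X$ be a solution that lies in the closure of the polynomials. Since $\Pi\mathcal Q$ is finite-dimensional, hence closed, there is $Q\in\mathcal Q$ with $\Pi Q=\Pi Z$. Then $Z-Q\in\ker\Pi$ and $(I-L)(Z-Q)=V_Q$. So $Q$ is admissible and $Z=Z_Q$.

\step{Step 5: Conclusion.}
Under the hypothesis of (c), Step 2 shows that $Z$ is analytic on $\HH\cup U_{2\epsilon}$ for small $\epsilon$. If $Re(s)\le0$, then moving $s$ to the left increases its distance to $K$. Hence all bounded components of $\mathbb C\setminus\overline{U_\epsilon}$ lie in $\HH$. By Runge's theorem, $Z$ is a uniform limit of polynomials on $U_\epsilon$, and Step 4 gives (c).

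Under (A) the data are of class $p$ for every $p$. If $\theta_W=\infty$, then (c) gives (i). If $\theta_W<\infty$, then \eqref{index} gives $\theta_W\in\Theta$ and $\E(W^{\theta_W})=\infty$. In that case $J_0\ne\emptyset$, so $0\in K$ and every $Z_Q$ is analytic at $0$. An LST that is analytic at $0$ has all moments, so $Z\ne Z_Q$. This proves (b).
\end{proof}

\subsection{Sharpness}
We now show that alternative (ii) does occur. By the \emph{frozen equation} we mean
\[
Z(s)=\sum_{i\in J_0}A_iZ(a_is)+V(s).
\]
It has the same function $A(\theta)$ as \eqref{main}.

\begin{theorem}\label{th2}
Let $H_i$, $\alpha_i$ satisfy (A), and let $A(\theta)v=v$, where $\theta>0$ and $v$ is a probability vector.
\begin{itemize}
\item[(a)] For some entire $V$, the frozen equation has an LST solution with $\theta_W=\theta$.
\item[(b)] Suppose that $H_i$ and $\alpha_i$ are real on $[0,\infty)$ and that all entries of $v$ are positive. Then, for some $V$ satisfying (A), equation \eqref{main} itself has an LST solution with $\theta_W=\theta$.
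\end{itemize}
\end{theorem}
\begin{proof}
(a) Let $\phi_\theta$ be the LST of the Pareto density $\theta x^{-\theta-1}1_{\{x>1\}}$, and let $Z=\phi_\theta v$. Then $V(s):=Z(s)-\sum_{i\in J_0}A_iZ(a_is)$ is the transform of
\[
\theta x^{-\theta-1}\Big(1_{\{x>1\}}v-\sum_{i\in J_0}1_{\{x>a_i\}}a_i^\theta A_iv\Big).
\]
This function is bounded and vanishes for $x>1$, so $V$ is entire.

(b) For small $y>0$, put
\[
L_-\psi(y)=\sum_{i\in J_0}H_i(-y)\psi(-\alpha_i(-y)),\qquad\widehat L\psi(y)=\sum_{i\in J_0}A_i\psi(a_iy).
\]
We first construct a real continuous solution of $\psi=L_-\psi$ with $\psi(y)=y^\theta(v+o(1))$. For real $\gamma$, $b\in\mathbb R^N$ and an integer $\ell\ge0$, the function
\[
u(y)=\operatorname*{Res}_{\lambda=\gamma}\frac{\ell!\,y^\lambda(I-A(\lambda))^{-1}b}{(\lambda-\gamma)^{\ell+1}}
\]
is $y^\gamma$ times a real polynomial in $\log y$, and $(I-\widehat L)u=y^\gamma(\log y)^\ell b$. Moreover, $(L_--\widehat L)u$ has an asymptotic expansion in terms $y^{\gamma+k}(\log y)^j$ with $k\ge1$ and $j$ bounded.

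Start from $y^\theta v$, which is fixed by $\widehat L$, and cancel the error terms one order at a time. For any $n$ this yields $\psi_0=y^\theta(v+o(1))$ with $(I-L_-)\psi_0=O(y^n)$. For small $\epsilon$ and large $n>\theta$, the operator $L_-$ is a contraction in the norm $\sup_{0<y\le\epsilon}y^{-n}\|\psi(y)\|$. A Neumann series therefore corrects $\psi_0$ to the required $\psi$.

Decrease $\epsilon$ so that $\psi>0$ on $(0,\epsilon]$, set $\psi(y)=0$ for $y\le0$, and define
\[
Z(s)=\int_0^\epsilon\frac{\psi(y)}{s+y}\,dy.
\]
This is the transform of the positive density $\int_0^\epsilon e^{-xy}\psi(y)dy$. Its $q$th moment is a positive multiple of $\int_0^\epsilon y^{-q-1}\psi(y)dy$, which is finite exactly when $q<\theta$. We normalize $\psi$ so that the total mass is $1$.

Let $V=Z-LZ$. Since $K\subset[0,\infty)$, it remains to show that $V$ is analytic at $0$. For $i\notin J_0$ we have $\alpha_i(0)>0$, so the $i$th term is analytic near $0$ and real on the real axis. For $i\in J_0$ and $s$ near $0$ in the upper half-plane, $Im(\alpha_i(s))$ is comparable to $Im(s)$, and $Im(H_i(s))=O(Im(s))$. Also $\|Z(u)\|=O(\log(1/Im(u)))$ for small $Im(u)>0$.

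By the Poisson formula, $Im(Z(u))\to-\pi\psi(y)$ as $u\to-y$ from the upper half-plane, for $|y|<\epsilon$. Hence, as $s\to-y$ from above with $|y|$ small,
\[
Im(V(s))\to-\pi\big(\psi(y)-L_-\psi(y)\big)=0.
\]
The Schwarz reflection principle now extends $V$ analytically to a disc around $0$.
\end{proof}

\medskip
We can also decide when plain iteration is enough.

\begin{corollary}\label{cor}
Assume (A), let $\alpha_i(0)=0$ for all $i$, and let $p\ge0$. Consider the condition
\begin{equation}
\rho(A(k))<1\ \text{ for }k=1,2,\ldots,\qquad\text{and}\qquad\Theta\cap(p,\infty)=\emptyset.\label{exact}
\end{equation}
If \eqref{exact} holds and $V(0)=0$, then every LST solution with $\E(W^p)<\infty$ satisfies \eqref{oldsol} with $a=0$. The convergence is geometric on compact subsets of $\Cp$.

Conversely, suppose that \eqref{exact} fails and that $A(0)\tilde\pi=\tilde\pi$ for a probability vector $\tilde\pi$ with positive entries. Then, for some entire $V$ with $V(0)=0$, the frozen equation has an LST solution with $Z(0)=\tilde\pi$ and $\E(W^p)<\infty$ for which \eqref{oldsol} fails.
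\end{corollary}
\begin{proof}
Every solution satisfies
\begin{equation}
Z=\sum_{k<n}L^kV+L^n[Z(0)]+L^n(Z-Z(0)).\label{iter}
\end{equation}
Let $B$ be a small disc around $0$. The block triangular argument of Step 3 shows that $L$ has spectral radius $\max_{k\ge1}\rho(A(k))$ on $\{f\in H^\infty(B)^N:f(0)=0\}$. Under \eqref{exact}, $Z$ is analytic at $0$ by Theorem \ref{th1}(b). Hence $L^nV$ and $L^n(Z-Z(0))$ decay geometrically on $B$, and therefore on compact subsets of $\Cp$. This proves the first assertion.

For the converse, let $L$ be the frozen operator. In each case below we put $V=Z-LZ$. Suppose first that $\rho(A(k))\ge1$ for some $k\ge1$. Choose $k_0\ge k$ with $\|A(l)\|\le1/2$ for $l>k_0$. The LST vector $Z(s)=\tilde\pi+\pi_j(e^{-s}-1)e_j$ satisfies
\[
L^n(Z-\tilde\pi)(s)=\pi_j\sum_{l=1}^{k_0}\frac{(-s)^l}{l!}A(l)^ne_j+o(1),\qquad n\to\infty.
\]
If this tended to $0$ for all $j$ and all $s>0$, we would have $A(k)^n\to0$, which is false. By \eqref{iter}, formula \eqref{oldsol} fails for some $j$.

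Otherwise, the first part of \eqref{exact} holds and there is $\theta\in\Theta$ with $\theta>p$. Take $Z=\tilde\pi+c(\phi_\theta-1)v$, with $v$ as in Theorem \ref{th2} and $c>0$ small. Then $V$ is entire and $V(0)=0$. The right-hand side of \eqref{oldsol} is $\sum_nL^nV+\tilde\pi$, which is analytic at $0$, whereas $Z$ is not.
\end{proof}

\begin{remark}
The statement in \cite{DA} does not ask the $\alpha_i$ to be analytic. Commutativity can be dropped in that setting too, provided that there is a common fixed point $a$. By continuity of the $H_i$, we have $\sum_{|w|=n}\|F_w(s)\|\le C(s)h^n$ for any $h>\rho(\sum_i|H_i(a)|)$. If $V(s)=O(|s-a|)$ and $\E(W)<\infty$, then $L^nV$ and $L^n(Z-Z(a))$ are $O((h\kappa)^n)$ at each $s$. So \eqref{oldsol} holds whenever $\kappa\rho(\sum_i|H_i(a)|)<1$, and in particular under \eqref{old}.
\end{remark}

\subsection{An extension to heavy-tailed data}
In queueing models the matrices $H_i$ contain service time transforms, so (A) excludes heavy tails. By \eqref{taylor}, however, an LST with a finite $p$th moment is of class $p$. We therefore replace (A) by the following condition, where $p>0$.
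\begin{itemize}
\item[(B$_p$)] $K\cap\ii\mathbb R=\{0\}$, the data are of class $p$, and \eqref{lin} holds for some $\delta>0$.
\end{itemize}
The first requirement holds if all $\alpha_i$ are real on $[0,\infty)$ and $J_0\ne\emptyset$. It implies (O), because $\alpha_i(0)\in K$. In the definition of $t_n$, we read $\alpha_w'(0)$ as $a_{i_1}\cdots a_{i_n}$ when all letters of $w$ are in $J_0$. Put
\[
r_p=\sup_{t\in\mathbb R}\rho(A(p+\ii t)).
\]

\begin{theorem}\label{th3}
Assume (B$_p$) and $r_p<1$. For every $f$ of class $p$ that is analytic in $\HH$, the series $\Delta(z)$ and $G(z)f$ converge absolutely for $|z|<1/r_p$, locally uniformly in $s\in\HH$. The remaining assertions of Theorem \ref{th1}(a) hold on $\HH$. Every LST solution with $\theta_W\notin\Theta$ has $\theta_W\ge p$ and equals $Z_Q$ on $\HH$ for an admissible $Q\in\mathcal Q$.
\end{theorem}
\begin{proof}
The attractor now touches the boundary of the domain of analyticity, so Step 3 does not apply. Instead, we compare the terms with $i\in J_0$ with the frozen operator on a curved sector, and show that all other terms are strongly nuclear, whatever their size. The details are in Appendix \ref{app}.
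\end{proof}

\begin{remark}
The radius $1/r_p$ cannot be enlarged. For the frozen equation, take $f(s)=s^\theta u$ with $Re(\theta)\ge p$ and $A(\theta)u=\lambda u$, $u\neq0$. Then $G(z)f=\Delta(z)f/(1-\lambda z)$. For each of the countably many zeros $z$ of $\Delta$, the equation $\det(I-zA(\theta))=0$ has only countably many roots. So, if $r_p>0$, we can choose $|\lambda|$ arbitrarily close to $r_p$ with $\Delta(1/\lambda)\ne0$.
\end{remark}

\begin{remark}
Theorems \ref{th1} and \ref{th3} remain true if $H_i$ and $V$ have finitely many poles in $\HH\setminus K$. The formulas then hold at those $s\in\HH$ for which no $\alpha_w(s)$ is a pole. Indeed, $\Omega$ can be chosen to avoid the poles. The excluded points form a discrete subset of $\HH$, so the identity theorem in Step 4 still applies. Such poles occur in the reflected model of \cite[Section 3.1]{DA}.
\end{remark}

\section{Application examples}\label{appl}
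\subsection{A system with large coefficients}
Take $M=N=2$ and $H_i=He_ie_i^T$, with data satisfying (A) and
\[
\alpha_1(s)=\frac s3+O(s^2),\qquad\alpha_2(s)=\frac s2+O(s^2),\qquad
H(0)=\begin{pmatrix}1+c&-c\\1+c&-c\end{pmatrix},\quad c\ge0.
\]
Here $\|H(0)\|_1\kappa\ge1+c$, so \eqref{old} never holds. The eigenvalues of $A(\theta)$ are $0$ and
\[
\lambda(\theta)=3^{-\theta}-c(2^{-\theta}-3^{-\theta}).
\]
Since $\lambda(\theta)<1$ for $\theta>0$, the set $\Theta$ is empty. Thus \eqref{sol} gives every LST solution, for every $c$ and without a moment assumption. On the other hand, $|\lambda(k)|<1$ for all integers $k\ge1$ exactly when $c<8$. By Corollary \ref{cor}, this is precisely the range in which \eqref{oldsol} is guaranteed when $V(0)=0$.

\subsection{A modulated shot-noise queue with balking}
Let $\{Y_n\}$ be an irreducible Markov chain on $\{1,\ldots,N\}$ with transition matrix $P$ and stationary vector $\tilde\pi$. Let $W_n$ be the workload found by the $n$th customer. Given $(W_n,Y_n)=(x,i)$, this customer joins with probability $e^{-b_ix}$, where $b_i>0$, and has a service requirement $S_n$ with LST $\beta_i$. Let $\chi_n$ be the indicator of joining. Given $(W_n,Y_n)$, the variables $\chi_n$, $S_n$ and $Y_{n+1}$ are independent of each other and of the past.

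The server works at a speed proportional to the workload, and the time to the next arrival is determined by $Y_n$. Thus
\[
W_{n+1}=a_{Y_n}(W_n+\chi_nS_n),\qquad a_i\in(0,1).
\]
Conditioning on $(W_n,Y_n)$ shows that one step of the chain maps an LST vector $f$ to
\[
Lf(s)=\sum_{i=1}^NP^Te_ie_i^T\big[f(a_is)+(\beta_i(a_is)-1)f(a_is+b_i)\big].
\]
These $2N$ affine maps do not all commute and have no common fixed point. The points $s_w$ are rational functions of the $a_i$ and $b_i$.

\begin{proposition}
Suppose that each service time distribution has a finite moment of some order $p>0$. Then $\{(W_n,Y_n)\}$ has a unique stationary law. Moreover, $m\ge1$, and the LST vector of this law is
\[
Z(s)=-\,\frac{\sum_{n\ge m-1}\binom n{m-1}G_n[\tilde\pi](s)}{\sum_{n\ge m}\binom nmd_n},\qquad s\in\HH.
\]
\end{proposition}
\begin{proof}
We may take $p\le1$. Let $\kappa=\max_ia_i$ and $b=\max_ib_i$.

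For uniqueness we use an asymptotic coupling, in the spirit of \cite{HMS}. Run two copies from $(x,i)$ and $(x',i)$, with the same environment, the same service times and the same uniform variables for the joining decisions. As long as the decisions agree, $|W_n-W_n'|\le\kappa^n|x-x'|$, and the next decisions agree with conditional probability at least $e^{-b|W_n-W_n'|}$. So they agree forever with probability at least $e^{-b|x-x'|/(1-\kappa)}$.

If there were two stationary laws, there would be two ergodic ones, both with $Y$-marginal $\tilde\pi$. Take a bounded Lipschitz function with different means under these laws. By the ergodic theorem, there are starting points $(x,i)$ and $(x',i)$ from which its time averages converge almost surely to the two means. This contradicts the coupling.

Now start from $W_0=0$ and $Y_0\sim\tilde\pi$. Since $\E(W_{n+1}^p)\le\kappa^p(\E(W_n^p)+C)$, the laws $\nu_n$ of $(W_n,Y_n)$ are tight. The chain is Feller, so every weak limit point of $(1-z)\sum_nz^n\nu_n$ as $z\uparrow1$ is stationary. Hence a stationary law exists, and these averages converge to it.

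Condition (B$_p$) holds, and $A(\theta)=P^T\operatorname{diag}(a_i^\theta)$ gives $r_p\le\kappa^p<1$. By Theorem \ref{th3}, $\Delta(z)$ and $G(z)[\tilde\pi](s)$ are analytic at $z=1$, and
\[
Z(s)=\lim_{z\uparrow1}(1-z)\sum_{n\ge0}z^nL^n[\tilde\pi](s)=\lim_{z\uparrow1}\frac{(1-z)\,G(z)[\tilde\pi](s)}{\Delta(z)}.
\]
The limit is finite, and it is nonzero for real $s$. Hence $m\ge1$, and comparing Taylor coefficients at $z=1$ gives the formula.
\end{proof}

\section{Conclusion and suggestions for future research}\label{conc}
For data satisfying (A) and (O), neither noncommutativity nor large coefficients prevent a series solution of \eqref{main}. The only obstruction is a moment index in the finite set $\Theta$. The same formula holds for heavy-tailed data under (B$_p$) and $r_p<1$.

Several questions remain. When (O) fails we have only the sufficient condition of Theorem \ref{th1}(c). We have not classified the solutions in alternative (ii). It would also be useful to treat several complex variables, as the reflected vector autoregressive process of \cite{DA} requires.

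\appendix
\section{Proof of Theorem \ref{th3}}\label{app}
Fix $r\in(r_p,1)$ and a compact set $\Gamma\subset\HH$, and take $\delta\le\min(1,p)$. Write $L=L_0+L_1$, where $L_0$ contains the terms with $i\in J_0$. A \emph{$J_0$-word} is a word all of whose letters lie in $J_0$.

\step{Step 1: The frozen operator.}
On $J_0$-words of length $n$, the derivative $\alpha_w'(0)$ takes at most $(n+1)^M$ values $c$. Let $A_{n,c}$ be the sum of $F_w(0)$ over the words with value $c$, and let $\sigma_n=\sum_cc^p\|A_{n,c}\|$. We have
\[
A(p+\ii t)^n=\sum_cc^{p+\ii t}A_{n,c}.
\]
So $c^pA_{n,c}$ is the mean value over $t\in\mathbb R$ of $c^{-\ii t}A(p+\ii t)^n$, and
\[
\sigma_n\le(n+1)^M\sup_t\|A(p+\ii t)^n\|.
\]
The closure of $\{A(p+\ii t):t\in\mathbb R\}$ is a compact set of matrices with spectral radius at most $r_p$. Their resolvents are therefore uniformly bounded on any circle $|\lambda|=r'>r_p$. Cauchy's formula for the $n$th power gives $\limsup_n\sigma_n^{1/n}\le r_p$. For real $k\ge p$ we have $\|A(k)^n\|\le\sigma_n$, and hence $\rho(A(k))\le r_p$.

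\step{Step 2: An invariant curved sector.}
For $\varphi\in(0,\pi/2)$ and small $\eta\in(0,1)$, let
\[
\Sigma=\Sigma_{\varphi,\eta}=\{s:0<|s|<\eta,\ |\arg s|<\varphi-|s|^{\delta/2}\}.
\]
Choose $c_0>0$ with $(\kappa+c_0)^{\delta/2}+2c_0/a_i<1$ for all $i\in J_0$. If $s\in\Sigma$ and $|u-a_is|\le c_0|s|^{1+\delta/2}$, then $|u|\le(\kappa+c_0)|s|$ and
\[
|\arg u|<\varphi-(1-2c_0/a_i)|s|^{\delta/2}<\varphi-|u|^{\delta/2}.
\]
So this disc around $a_is$ lies in $\Sigma$. By \eqref{lin}, for small $\eta$ the point $\alpha_i(s)$ lies in the concentric disc of half the radius. In particular, $\alpha_i(\Sigma)\subset\Sigma$ for $i\in J_0$.

For analytic $f$ on $\Sigma$, put $\|f\|_\Sigma=\sup_\Sigma|s|^{-p}\|f(s)\|$. Cauchy's estimate on the disc gives
\[
\|f(\alpha_i(s))-f(a_is)\|\le C|s|^{p+\delta/2}\|f\|_\Sigma.
\]
Let $\widehat Lf(s)=\sum_{i\in J_0}A_if(a_is)$. In this norm, $\|L_0-\widehat L\|\le C\eta^{\delta/2}$ and $\|\widehat L^n\|\le\sigma_n$, where $C$ does not depend on $\varphi$ or $\eta$. Fix $n$ with $\sigma_n<r^n$. For all small $\eta$ we then have $\|L_0^n\|<r^n$. So $L_0$ has spectral radius at most $r$ in the norm $\|\cdot\|_\Sigma$.

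\step{Step 3: An invariant domain.}
The set $K_1=\bigcup_{i\notin J_0}\alpha_i(K)$ is a compact, possibly empty, subset of $\HH$. Choose $\epsilon>0$ so that $D=\{s:\dist(s,K_1)<\epsilon\}$ has its closure in $\HH$. Every $\alpha_i$ maps $U_\epsilon\cap\HH$ into itself. For $i\notin J_0$, the image lies within distance $\kappa\epsilon$ of $K_1$.

Choose $n_1$ with $\alpha_w(\Gamma)\subset U_\epsilon$ for $|w|=n_1$, and put
\[
\Gamma'=\overline D\cup\bigcup_{|w|=n_1}\alpha_w(\Gamma).
\]
Take a real point $x_0\in\Sigma_{\pi/4,\eta}$. Its images under $J_0$-words stay in the sector $|\arg s|<\pi/4$. By the Schwarz--Pick lemma, the hyperbolic distance between $\alpha_w(s)$ and $\alpha_w(x_0)$ is bounded uniformly in $w$ and $s\in\Gamma'$. So the images of $\Gamma'$ under $J_0$-words lie in a sector $|\arg s|\le\varphi'<\pi/2$. They also tend to $0$ as $|w|\to\infty$.

Take $\varphi\in(\varphi',\pi/2)$, and take $\eta<\epsilon$ as in Step 2. Then all sufficiently long $J_0$-words map $\Gamma'$ into $\Sigma$. Put
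\[
\Omega=\Sigma\cup\bigcup_w\alpha_w(D),
\]
where the union is over all $J_0$-words, including the empty one. This is an open subset of $U_\epsilon\cap\HH$ that is invariant under every $\alpha_i$, and its closure lies in $\HH\cup\{0\}$. All sufficiently long $J_0$-words map $\Omega$ into $\Sigma$.

Moreover, all sufficiently long words map $\Gamma$ into $\Omega$. Indeed, a letter outside $J_0$ after position $n_1$ sends the point into $D\subset\Omega$. If there is no such letter, the point ends in $\Sigma$.

\step{Step 4: Decomposition of $L$.}
Let $X_0$ be the space of analytic vector functions on $\Omega$ with finite norm $\sup_\Omega|s|^{-p}\|f(s)\|$. Let $X$ be the direct sum of $X_0$ and the vector polynomials of degree less than $p$, and let $\Lambda$ be the projection onto these polynomials. The norm of $X$ dominates the supremum norm up to a constant. Also, $X$ contains every function of class $p$ that is analytic in $\HH$.

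Since the data are of class $p$, the operator $L_0$ is bounded on $X$, and it preserves $X_0$. By Step 3, a fixed power of $L_0$ is bounded from the norm $\|\cdot\|_\Sigma$ to the norm of $X_0$. By Step 2, the operator $S=L_0(I-\Lambda)$ therefore has spectral radius at most $r$.

Let $D'=\{s:\dist(s,K_1)<\kappa_1\epsilon\}$, where $\kappa<\kappa_1<1$. Taylor's formula at the points $\alpha_i(0)\in K_1$ shows that $L_1$ is bounded from $H^\infty(D')^N$ to $X$. Hence $L_1:X\to X$ factors through the restriction from $D$ to $D'$ and is strongly nuclear. Thus $L=S+T$, where $T=L_1+L_0\Lambda$ is strongly nuclear.

We now compute traces. If $w$ is not a $J_0$-word, then $L_w$ is strongly nuclear. We also have $s_w\in\Omega$, because the last letter of $w$ outside $J_0$ maps $K$ into $D$. The proof of \eqref{trace} applies to such $w$. The map $L_w^k:H^\infty(B)^N\to X$ used there is bounded, because all functions $F_{w'}$ and $\alpha_{w'}$ are of class $p$.

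Further, $L_0^n-S^n=L_0^n\Lambda$. On $X/X_0$ the operator $L_0$ is block triangular, with diagonal blocks $A(k)$ for the integers $0\le k<p$. So $\tr(L_0^n-S^n)=\sum_{0\le k<p}\tr A(k)^n$. The $J_0$-words contribute $\sum_{k\ge0}\tr A(k)^n$ to $t_n$. Therefore
\begin{equation}
t_n=\tr(L^n-S^n)+\sum_{k\ge p}\tr A(k)^n,\label{tn}
\end{equation}
where $k$ runs over integers.

\step{Step 5: The determinant.}
Since $T$ is compact, the spectrum of $L$ in $|\lambda|>r$ consists of isolated eigenvalues of finite algebraic multiplicity. Let $\mathcal R(z)=(I-zL)^{-1}$ and $\mathcal R_S(z)=(I-zS)^{-1}$. The function
\[
\tau(z)=\frac1z\tr\big(\mathcal R(z)-\mathcal R_S(z)\big)=\tr\big(\mathcal R_S(z)T\mathcal R(z)\big)
\]
is meromorphic for $|z|<1/r$. Near $0$ it equals $\sum_{n\ge1}z^{n-1}\tr(L^n-S^n)$.

Let $\lambda$ be an eigenvalue with $|\lambda|>r$, and let its Riesz projection $\Pi_\lambda$ have rank $k$. Near $z=1/\lambda$, the functions $\mathcal R_S(z)$ and $\mathcal R(z)(I-\Pi_\lambda)$ are analytic, while $\tr(\mathcal R(z)\Pi_\lambda)=k/(1-\lambda z)$. Hence $\tau$ has a simple pole at $1/\lambda$ with residue $-k$.

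It follows that $\Delta_0(z)=\exp(-\int_0^z\tau)$ extends analytically to $|z|<1/r$. Its zeros are the reciprocal eigenvalues, with their algebraic multiplicities. By \eqref{tn},
\[
\Delta(z)=\Delta_0(z)\prod_{k\ge p}\det(I-zA(k)).
\]
The product is entire because $\|A(k)\|\le C\kappa^k$, and by Step 1 it has no zeros in $|z|<1/r$. Thus $\Delta(z)$ and $G(z)=\Delta(z)\mathcal R(z)$ are analytic in this disc, and the Riesz projection of $L$ at $1$ has rank $m$.

\step{Step 6: Conclusion.}
Steps 3--5 provide everything that was used in Step 4 of the proof of Theorem \ref{th1}, with $\HH$ in place of $\Cp$. Since $\Gamma$ and $r$ were arbitrary, this proves the convergence statement and the remaining assertions of Theorem \ref{th1}(a). It also shows that every solution in the closure of the polynomials in $X$ equals $Z_Q$ for an admissible $Q\in\mathcal Q$.

Let $Z$ be an LST solution with $\theta_W\notin\Theta$. By \eqref{index}, $\theta_W\ge p$. The spectral radius is uniformly continuous on bounded sets of matrices, so $r_{p'}<1$ for some $p'\in(0,p)$. Condition (B$_{p'}$) holds, and $\Delta$, $\mathcal Q$ and $Z_Q$ do not depend on $p$. Replacing $p$ by $p'$, we may assume that $\E(W^p)<\infty$.

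By \eqref{taylor}, the entire functions with components $\E(e^{-sW}1_{\{Y=j,\,W\le x\}})$ are at distance at most
\[
C\,\E\big((1+W^p)1_{\{W>x\}}\big)
\]
from $Z$ in $X$, and this tends to $0$ as $x\to\infty$. An entire function is the limit in $X$ of its Taylor polynomials. Hence $Z$ lies in the closure of the polynomials, and $Z=Z_Q$ for an admissible $Q\in\mathcal Q$.\ \rule{0.5em}{0.5em}

\begin{thebibliography}{99}
\bibitem{ABR} I. Adan, O. Boxma and J. Resing. Functional equations with multiple recursive terms. \emph{Queueing Systems}, 102:7--23, 2022.
\bibitem{ADM} G. Alsmeyer, E. Damek and S. Mentemeier. Precise tail index of fixed points of the two-sided smoothing transform. In \emph{Random Matrices and Iterated Random Functions}. Springer, 2013.
\bibitem{BJ} O. F. Bandtlow and O. Jenkinson. On the Ruelle eigenvalue sequence. \emph{Ergodic Theory Dynam. Systems}, 28:1701--1711, 2008. arXiv:0802.1468.
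\bibitem{BBC} S. C. Borst, O. J. Boxma and M. B. Comb\'e. An M/G/1 queue with customer collection. \emph{Stochastic Models}, 9:341--371, 1993.
\bibitem{BMR} O. Boxma, M. Mandjes and J. Reed. On a class of reflected AR(1) processes. \emph{J. Appl. Probab.}, 53:818--832, 2016.
\bibitem{CJ} I. Cipriano and N. Jurga. Approximating integrals with respect to stationary probability measures of iterated function systems. arXiv:1907.03872, 2019.
\bibitem{D1} I. Dimitriou. On Markov-dependent reflected autoregressive processes and related models. arXiv:2404.10361, 2024.
\bibitem{D2} I. Dimitriou. On a class of multiplicative Lindley-type recursions with Markov-modulated dependencies. arXiv:2508.20495, 2025.
\bibitem{DA} I. Dimitriou and I. J. B. F. Adan. On vector-valued functional equations with multiple recursive terms. arXiv:2507.01871, 2025.
\bibitem{FFH} G. Fayolle, P. Flajolet and M. Hofri. On a functional equation arising in the analysis of a protocol for a multi-access broadcast channel. \emph{Adv. Appl. Probab.}, 18:441--472, 1986.
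\bibitem{Go} C. M. Goldie. Implicit renewal theory and tails of solutions of random equations. \emph{Ann. Appl. Probab.}, 1:126--166, 1991.
\bibitem{G} A. Grothendieck. \emph{Produits tensoriels topologiques et espaces nucl\'eaires}. Mem. Amer. Math. Soc. 16, 1955.
\bibitem{HMS} M. Hairer, J. C. Mattingly and M. Scheutzow. Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. \emph{Probab. Theory Related Fields}, 149:223--259, 2011.
\bibitem{HV} J. K. Hale and S. M. Verduyn Lunel. \emph{Introduction to Functional Differential Equations}. Springer, 1993.
\bibitem{Hu} J. E. Hutchinson. Fractals and self similarity. \emph{Indiana Univ. Math. J.}, 30:713--747, 1981.
\bibitem{Ra} T. Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.
\bibitem{R76} D. Ruelle. Zeta-functions for expanding maps and Anosov flows. \emph{Invent. Math.}, 34:231--242, 1976.
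\bibitem{R90} D. Ruelle. An extension of the theory of Fredholm determinants. \emph{Publ. Math. IH\'ES}, 72:175--193, 1990.
\bibitem{Ru} H. H. Rugh. Intermittency and regularized Fredholm determinants. \emph{Invent. Math.}, 135:1--24, 1999.
\bibitem{W} D. V. Widder. \emph{The Laplace Transform}. Princeton University Press, 1941.
\end{thebibliography}
\end{document}
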